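\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\g}{\mathbf g}
\newcommand{\s}{\mathbf s}
\newcommand{\dd}{\mathbf d}
\newcommand{\vv}{\mathbf v}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\med}{med}
\DeclareMathOperator{\Med}{Med}

\title{Optimal Convergence for Nonconvex Agnostic Federated Learning\\ via Path Integration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
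\maketitle

\begin{abstract}
Agnostic federated learning (AFL) minimizes the largest of $m$ expected losses, each held by one worker. For smooth nonconvex losses, \citet{bai} find an $\varepsilon$-stationary solution with $O((\log m)^2\varepsilon^{-8})$ samples per worker and as many synchronization rounds. We determine the optimal rate under their assumptions, provided $m$ is at least polylogarithmic in $1/\varepsilon$.
We first propose \textsc{AFL-PI}, a prox-linear method in which each worker tracks its loss by integrating stochastic gradients along the path of the iterates. It uses $O(\varepsilon^{-5}\log m)$ samples per worker and $O(\varepsilon^{-2})$ synchronization rounds.
We then add bidirectional compression with any $\delta$-approximate compressor. The sample bound is unchanged, and the number of rounds is $O(\delta^{-1}\varepsilon^{-2})$, with an extra factor $\log m$ for randomized compressors.
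Finally, we prove lower bounds for arbitrary randomized algorithms. For $m=\Omega(\log^2(1/\varepsilon))$, the leading term $L^2\Delta\sigma_w\sigma_q\varepsilon^{-5}\log m$ of our sample bound is optimal up to an absolute constant. Here $L$ is the smoothness constant, $\Delta$ the initial gap, and $\sigma_w,\sigma_q$ the noise levels of gradients and losses. The number of synchronization rounds is optimal up to a logarithmic factor.
\end{abstract}

\section{Introduction}
In federated learning, $m$ workers train one model without pooling their data \citep{mcmahan}. When their distributions differ, a model with small average loss can serve some workers badly. Agnostic federated learning (AFL), introduced by \citet{mohri}, guards against this by solving
\begin{equation}\label{eq:afl}
\min_{\w\in\R^d}\Big\{\Phi(\w)=\max_{\mathbf q\in\Delta_m}\sum_{i=1}^m q_iR_i(\w)=\max_{i\in[m]}R_i(\w)\Big\},
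\qquad R_i(\w)=\E_{\z\sim\mathcal P_i}[\ell(\w;\z)],
\end{equation}
where $\Delta_m$ is the probability simplex and $\mathcal P_i$ is the distribution of worker $i$. With groups in place of workers, \eqref{eq:afl} is group distributionally robust optimization (GDRO) \citep{sagawa}. We consider smooth nonconvex $R_i$ and measure stationarity by the gradient of the Moreau envelope of $\Phi$.

An algorithm spends two resources. In an \emph{update round}, every worker makes at most one stochastic oracle call. In a \emph{synchronization round}, every worker sends a message to the server and the server replies. \citet{bai} show that $O((\log m)^2\varepsilon^{-8})$ rounds of each kind suffice, which removes the polynomial dependence on $m$ from earlier guarantees. Two gaps remain.
\begin{enumerate}
\item Faster rates in $\varepsilon$ come at a price. General minimax methods reach $O(\varepsilon^{-6})$ \citep{sapd}. Variance-reduced compositional methods reach $O(\varepsilon^{-5})$ if the sample losses are smooth and a sample can be evaluated at two points \citep{zhangxiao,trandinh}. Both kinds of bound involve Euclidean constants that can grow polynomially with $m$.
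\item The optimal rate is unknown. The $\Omega(\varepsilon^{-6})$ lower bounds for nonconvex--concave problems \citep{wu,song} concern a larger class, and the bound inherited from smooth minimization is only $\Omega(\varepsilon^{-4})$ \citep{arjevani}.
\end{enumerate}

We address the first gap with \textsc{AFL-PI}. Its server takes prox-linear steps, of which $O(\varepsilon^{-2})$ suffice if gradients are known to accuracy $\varepsilon$ and losses to accuracy $\varepsilon^2$. The losses are the expensive part, since a fresh estimate takes $\varepsilon^{-4}$ samples. Each worker therefore estimates its loss only once per block of about $1/\varepsilon$ steps, and in between it integrates stochastic gradients along the steps taken. The difficulty is to control the largest of $m$ accumulated errors when the gradient noise has only two moments and the path depends on those errors. We run $O(\log m)$ trackers per worker and prove a bound on their median that holds although the trackers are dependent.

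For the second gap, we construct instances with about $1/\varepsilon$ consecutive gates. The direction that opens a gate is encoded in loss offsets of size about $\varepsilon^2$ at a few unknown workers, and finding them takes $\Omega(\varepsilon^{-4}\log m)$ update rounds. Consecutive gates are a constant distance apart. The offsets can therefore be switched on so gradually that gradients reveal no more about them than losses do.

\begin{table}[t]
\centering
\caption{\textbf{Cost of an $\varepsilon$-stationary solution.} A dash marks a quantity that we do not compare. $\dagger$~Needs smooth sample losses and two evaluations per sample. $\ddagger$~Under the conditions of Theorems~\ref{thm:lower} and~\ref{thm:sync}, with $m=\Omega(\log^2(1/\varepsilon))$ and $T$ update rounds.}
\label{tab}
\footnotesize
\begin{tabular}{lccc}
\toprule
Algorithm & Update rounds & Synchronization rounds & Communication\\
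\midrule
\textsc{AFL-BR} \citep{bai} & $O((\log m)^2\varepsilon^{-8})$ & $O((\log m)^2\varepsilon^{-8})$ & $O(dm(\log m)^2\varepsilon^{-8})$\\
\textsc{AFL-Com}, Rand-$k$ \citep{bai} & $O((\log m)^2\varepsilon^{-8})$ & $O((\log m)^2\varepsilon^{-8})$ & $O(dm(\log m)^{3/2}\varepsilon^{-8})$\\
SAPD+ \citep{sapd} & $\mathrm{poly}(m)\,\varepsilon^{-6}$ & -- & --\\
\citet{zhangxiao}$^\dagger$ & $\mathrm{poly}(m)\,\varepsilon^{-5}$ & $\mathrm{poly}(m)\,\varepsilon^{-2}$ & $d\,\mathrm{poly}(m)\,\varepsilon^{-2}$\\
\midrule
\textsc{AFL-PI} (Theorem~\ref{thm:main}) & $O(\varepsilon^{-5}\log m)$ & $O(\varepsilon^{-2})$ & $O(dm\varepsilon^{-2})$\\
\textsc{AFL-PIC}, Top-$k$ (Theorem~\ref{thm:com}) & $O(\varepsilon^{-5}\log m)$ & $O((d/k)\varepsilon^{-2})$ & $O(dm\varepsilon^{-2})$\\
Lower bounds$^\ddagger$ & $\Omega(\varepsilon^{-5}\log m)$ & $\Omega(\varepsilon^{-2}/\log T)$ & --\\
\bottomrule
\end{tabular}
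\end{table}

Table~\ref{tab} compares the guarantees. We make three contributions.
\begin{enumerate}
\item Under the assumptions of \citet{bai}, \textsc{AFL-PI} improves the stationarity rate after $T$ update rounds from $O((\log m)^{1/4}T^{-1/8})$ to $O((\log m)^{1/5}T^{-1/5})$. Its number of synchronization rounds does not depend on $m$.
\item Its compressed version \textsc{AFL-PIC} has the same sample bound for every $\delta$-approximate compressor, and its number of synchronization rounds is linear in $1/\delta$.
\item We prove a lower bound that matches the leading sample term in all of $L,\Delta,\sigma_w,\sigma_q,m$ and $\varepsilon$, and a nearly matching bound on synchronization. To our knowledge, no lower bound with an exponent larger than four was known for \eqref{eq:afl}.
\end{enumerate}

\section{Related Work}
\subsection{Agnostic Federated Learning and Minimax Optimization}
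Stochastic gradient descent ascent solves nonconvex--concave problems with $O(\varepsilon^{-8})$ samples \citep{lin}, and \citet{deng} study local updates for AFL. \citet{bai} obtain logarithmic dependence on $m$ by restarting entropic mirror ascent in blocks. Proximal-point schemes lower the exponent to six \citep{rafique,sapd}. This exponent is optimal for zero-respecting algorithms on general nonconvex--concave problems \citep{wu}, even with variance reduction \citep{song}.

Our lower bounds borrow the idea of a chain of hidden random directions from \citet{carmon} and \citet{arjevani}. In those works each direction is eventually revealed by a gradient, whereas ours must be inferred from small offsets. For convex problems with $m$ noisy constraints, \citet{abronin} show by a testing argument that a factor $\log m$ is necessary.

\subsection{Compositional Optimization}
Problem \eqref{eq:afl} composes a convex function with a smooth map. The prox-linear method for such problems and its $O(\varepsilon^{-2})$ iteration bound are classical; see \citet{dp}. The closest upper bounds to ours are those of \citet{zhangxiao} and \citet{trandinh}. They combine prox-linear steps with periodic large batches and recursive same-sample differences, and use $O(\varepsilon^{-5})$ values and $O(\varepsilon^{-3})$ Jacobians. We adopt their block structure. \citet{chen} also obtain the exponent five, for a relaxed stationarity notion or under a nondegeneracy condition on the Jacobian.

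Correcting a value estimate by a Jacobian--step product appears in \citet{rusz} and \citet{bala}. \citet{chayti} use this correction with nonsmooth outer functions. They obtain a $T^{-1/4}$ rate for a Frank--Wolfe gap on a compact set, which is a different criterion. Summing stochastic derivatives along a segment follows \citet{arjevani2}, who track gradients through Hessian--vector products. The vector median we use is due to \citet{ny}; see also \citet{hsu}.

\subsection{Communication Compression}
\citet{bai} apply error feedback \citep{karimireddy} to dual-weighted gradients. This gives $O((\delta^{-8}+(\log m)^2)\varepsilon^{-8})$ rounds in general, with $\delta^{-4}$ in place of $\delta^{-8}$ for additive and idempotent compressors with shared randomness. Our compressed method combines two other known tools: the compressed differences of EF21 \citep{ef21} and the repeated residual compression of \citet{huang}.

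\section{Fast Convergence for Nonconvex AFL}
This section fixes the setting and presents \textsc{AFL-PI}. Throughout, $m\ge2$ and $\|\cdot\|$ is the Euclidean norm.

\subsection{Problem Setup and Existing Guarantees}
We use the four assumptions of \citet{bai}. Each holds for all $i\in[m]$ and $\w\in\R^d$, with $\z\sim\mathcal P_i$.
\begin{assumption}\label{a1}
$R_i$ is differentiable and $\nabla R_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{a2}
$\Phi_*=\inf\Phi$ is finite.
\end{assumption}
\begin{assumption}\label{a3}
$\E[\nabla\ell(\w;\z)]=\nabla R_i(\w)$, $\E\|\nabla\ell(\w;\z)-\nabla R_i(\w)\|^2\le\sigma_w^2$, and $\|\nabla R_i(\w)\|\le G$.
\end{assumption}
\begin{assumption}\label{a4}
For some $\sigma_q>0$ and all $t\in\R$, $\E\exp\big(t(\ell(\w;\z)-R_i(\w))\big)\le\exp(t^2\sigma_q^2/2)$.
\end{assumption}
An oracle call by worker $i$ at $\w$ returns $\ell(\w;\z)$ and $\nabla\ell(\w;\z)$. Our algorithms use a fresh sample in every call.

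\begin{definition}
The Moreau envelope of $\Phi$ is $\Phi_\lambda(\w)=\min_\y\{\Phi(\y)+\|\y-\w\|^2/(2\lambda)\}$. A random point $\bar\w$ is $\varepsilon$-stationary if $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|\le\varepsilon$.
\end{definition}
The function $\Phi+\frac L2\|\cdot\|^2$ is a maximum of convex functions, hence convex. It follows \citep{davis} that for $\lambda<1/L$ the minimizer $\y_\lambda$ in this definition is unique and
\begin{equation}\label{eq:moreau}
\nabla\Phi_\lambda(\w)=(\w-\y_\lambda)/\lambda\in\partial\Phi(\y_\lambda).
\end{equation}
We write $\Delta$ for a known upper bound on $\Phi_{1/(2L)}(\w_1)-\Phi_*$, where $\w_1$ is the initial point.

\paragraph{Existing guarantees and motivation.}
Theorem~1 of \citet{bai} bounds $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|^2$ by $O(\sqrt{\log m}\,T^{-1/4})$. Their dual weights are relearned from noisy losses in every block, and the model can move only $O(\varepsilon^2)$ during a block. This is slow because the analysis treats any movement of the model as an unknown change in the losses. Gradients allow that change to be measured.

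\subsection{\textsc{AFL-PI}: A Path-Integration Algorithm for Nonconvex AFL}
Given estimates $u_{k,i}$ of $R_i(\w_k)$ and $\g_{k,i}$ of $\nabla R_i(\w_k)$, the server computes
\begin{equation}\label{eq:step}
\dd_k=\argmin_{\dd\in\R^d}\Big\{\max_{i\in[m]}\big(u_{k,i}+\ip{\g_{k,i}}{\dd}\big)+2L\|\dd\|^2\Big\}.
\end{equation}
By duality, $\dd_k=-\frac1{4L}\sum_iq_i\g_{k,i}$, where $\mathbf q\in\Delta_m$ maximizes $\sum_iq_iu_{k,i}-\frac1{8L}\|\sum_iq_i\g_{k,i}\|^2$. Solving this quadratic program needs neither samples nor communication.

Write $\s_k=\w_{k+1}-\w_k$, and let $h=\max\{2,\lceil\ln m\rceil\}$ and $H=2h-1$. Worker $i$ keeps $H$ scalar trackers $u^{(c)}_{k,i}$, $c\in[H]$. At the start of each block of $B$ iterations, it resets them to one common large-batch loss estimate. At the other iterations it sets
\begin{equation}\label{eq:track}
u^{(c)}_{k,i}=u^{(c)}_{k-1,i}+\frac1n\sum_{l=0}^{n-1}\Big\langle\nabla\ell\Big(\w_{k-1}+\frac ln\s_{k-1};\z^{(c)}_{k,i,l}\Big),\s_{k-1}\Big\rangle ,
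\end{equation}
with independent samples. The bias and the variance of this increment are both at most proportional to $\|\s_{k-1}\|^2/n$. They can therefore be charged to the decrease that the step produces.

For gradients we use a vector median. Given $\x_1,\dots,\x_H$, let $\Med(\x_1,\dots,\x_H)$ be a point $\x_c$ that minimizes the radius of the smallest ball centered at $\x_c$ containing at least $h$ of the $H$ points. Algorithm~\ref{alg} gives the full method.

\begin{algorithm}[t]
\caption{\textsc{AFL-PI}}\label{alg}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,N$}
\STATE \textbf{On each worker $i\in[m]$:}
\STATE\quad If $B$ divides $k-1$, set every $u^{(c)}_{k,i}$ to the same average of $n_0$ sampled losses at $\w_k$
\STATE\quad Otherwise, update $u^{(c)}_{k,i}$ by \eqref{eq:track} for every $c\in[H]$
\STATE\quad Form $H$ independent averages of $n$ stochastic gradients at $\w_k$, and let $\hat\g_{k,i}$ be their $\Med$
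\STATE\quad Send $u_{k,i}=\med_c u^{(c)}_{k,i}$ and $\g_{k,i}=\hat\g_{k,i}$
\STATE \textbf{On the server:} compute $\dd_k$ by \eqref{eq:step} and broadcast $\s_k=\dd_k$
\STATE \textbf{On all machines:} set $\w_{k+1}=\w_k+\s_k$
\ENDFOR
\STATE \textbf{Output:} $\bar\w$ drawn uniformly from $\w_2,\dots,\w_{N+1}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1}--\ref{a4} hold and let $0<\varepsilon\le\sqrt{L\Delta}$. Put $\theta=\varepsilon^2/(1000L)$ and $\nu=1+\sigma_w^2/(L\theta)$, and run Algorithm~\ref{alg} with
\begin{equation}\label{eq:par}
N=\Big\lceil\frac\Delta\theta\Big\rceil,\qquad
B=\Big\lceil\frac{\sigma_q}{\theta\sqrt\nu}\Big\rceil,\qquad
n=\lceil200B\nu\rceil,\qquad
n_0=\Big\lceil\frac{2\sigma_q^2\ln(2m)}{\theta^2}\Big\rceil .
\end{equation}
Then $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|^2\le\varepsilon^2$. The algorithm uses $N=O(L\Delta/\varepsilon^2)$ synchronization rounds and
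\begin{equation}\label{eq:T}
T=O\Big(\Big[\frac{L^2\Delta(\sigma_w+\varepsilon)\sigma_q}{\varepsilon^5}+\frac{L\Delta(\sigma_w+\varepsilon)^2+L^2\sigma_q^2}{\varepsilon^4}\Big]\ln m\Big)
\end{equation}
update rounds. The hidden constants are absolute.
\end{theorem}

\paragraph{Remark.}
With the problem constants fixed, the stationarity rate is $O((\log m)^{1/5}T^{-1/5})$, and $O(dm\varepsilon^{-2})$ scalars are communicated in total. None of the bounds depends on $G$.

\section{\textsc{AFL-PIC}: Path Integration with Bidirectional Compression}
We next shorten the vector messages in both directions.
\begin{definition}
A possibly randomized map $\C:\R^d\to\R^d$ is a $\delta$-approximate compressor, with $\delta\in(0,1]$, if $\E\|\C(\x)-\x\|^2\le(1-\delta)\|\x\|^2$ for every $\x$.
\end{definition}
Define $\C^{[r]}(\x)=\x_r$, where $\x_0=\mathbf0$ and $\x_l=\x_{l-1}+\C(\x-\x_{l-1})$, with fresh randomness in each pass. The receiver recovers $\C^{[r]}(\x)$ from $r$ compressed messages, and we charge one synchronization round for each.

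\textsc{AFL-PIC} is Algorithm~\ref{alg} with the assignments $\g_{k,i}=\hat\g_{k,i}$ and $\s_k=\dd_k$ replaced by
\begin{equation}\label{eq:com}
\g_{1,i}=\C^{[r_1]}(\hat\g_{1,i}),\qquad
\g_{k,i}=\g_{k-1,i}+\C^{[r]}(\hat\g_{k,i}-\g_{k-1,i})\quad(k\ge2),\qquad
\s_k=\C^{[r]}(\dd_k).
\end{equation}
Worker $i$ and the server both store $\g_{k,i}$. The trackers integrate along the step $\s_k$ that was actually taken, so compression does not bias them.

\begin{theorem}\label{thm:com}
In the setting of Theorem~\ref{thm:main}, let $\C$ be a $\delta$-approximate compressor. Put $\mu=1$ if $\C$ is deterministic and $\mu=m$ otherwise. Choose
\[
r=\lceil\delta^{-1}\ln(100\mu)\rceil,\qquad r_1=r+\lceil\delta^{-1}\ln(1+G^2/(L\theta))\rceil .
\]
Then \textsc{AFL-PIC} satisfies $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|^2\le\varepsilon^2$, with the number of update rounds in \eqref{eq:T} and
\[
O\Big(\frac1\delta\Big[\frac{L\Delta\ln(2\mu)}{\varepsilon^2}+\ln\Big(2+\frac G\varepsilon\Big)\Big]\Big)
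\]
synchronization rounds. Each message holds at most one compressed vector and one scalar.
\end{theorem}

\paragraph{Remark.}
The dependence on the compressor improves from $\delta^{-8}$ or $\delta^{-4}$ in \citet{bai} to $\delta^{-1}$, without additivity, idempotence or shared randomness. For Top-$k$ we have $\delta=k/d$, so the total is $O(dm\varepsilon^{-2})$ scalars for every $k$. Compression thus shortens the messages while leaving the order of the total unchanged.

\section{Lower Bounds}
We allow any randomized algorithm that accesses the problem only through the workers' oracles. In an update round, the workers may query different points, and each may either draw a fresh sample or reuse one of its earlier samples. Messages may have any length. The server chooses the time of the next synchronization from what it has received, and it produces the output. As usual for dimension-free bounds, the dimension of the hard instances depends on the parameters.

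The instances have one block of variables per gate. Each gate has a random key, which is a small set of workers, and the key determines a direction in the block. All local objectives share a common part, which decreases over a long distance inside a cone around that direction and reveals nothing about the key outside the cone. This common part has a local minimum at the origin of the block. The offsets at the key workers remove that stationary point from $\Phi$, so an algorithm has to find every cone.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. For all $L,\Delta,G,\sigma_w,\sigma_q>0$ there is $\varepsilon_0>0$ such that, if $\varepsilon\le\varepsilon_0$, $\Lambda=L^2\Delta\sigma_w\sigma_q\varepsilon^{-5}$ and $m\ge C\ln\Lambda$, then every algorithm with
\[
T\le c\,\frac{L^2\Delta\sigma_w\sigma_q}{\varepsilon^5}\,\ln\frac m{\ln\Lambda}
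\]
update rounds has $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|>\varepsilon$ on some instance that satisfies Assumptions~\ref{a1}--\ref{a4} and $\Phi(\w_1)-\Phi_*\le\Delta$.
\end{theorem}

\paragraph{Remark.}
If also $m\ge(\ln\Lambda)^2$, the logarithm is at least $\frac12\ln m$. The first term of \eqref{eq:T} dominates for small $\varepsilon$, so the optimal number of update rounds is then
\[
\Theta\big(L^2\Delta\sigma_w\sigma_q\,\varepsilon^{-5}\log m\big).
\]
The stochastic gradients of the hard instances are mean-squared Lipschitz with constant $O(L+\sigma_w^2/\sigma_q)$. Since samples may be reused, variance reduction under mean-squared smoothness cannot improve the exponent five either.

\begin{theorem}\label{thm:sync}
There are absolute constants $c,C>0$ with the following property. Let $G^2\ge L\Delta$, $T\ge\max\{3,L\Delta/\varepsilon^2\}$ and $m\ge C\ln T$. Every algorithm with at most $T$ update rounds and fewer than $\lfloor cL\Delta/(\varepsilon^2\ln T)\rfloor$ synchronization rounds has $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|>\varepsilon$ on some noiseless instance that satisfies Assumptions~\ref{a1}--\ref{a4} and $\Phi(\w_1)-\Phi_*\le\Delta$.
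\end{theorem}

\paragraph{Remark.}
In this regime, polynomially many local updates can save at most a logarithmic factor over the synchronization rounds of \textsc{AFL-PI}.

\section{Conclusion}
Tracking losses by path integration solves nonconvex AFL with $O(\varepsilon^{-5}\log m)$ samples per worker and $O(\varepsilon^{-2})$ synchronization rounds, and it is compatible with bidirectional compression. When $m$ is at least polylogarithmic in $1/\varepsilon$, the first bound is optimal and the second is optimal up to a logarithm. The upper bounds hold for all $m\ge2$, but the lower bounds do not cover $m=o(\log(1/\varepsilon))$. In particular, the optimal exponent for a fixed number of workers remains open.

\begin{thebibliography}{99}\small
\bibitem[Abronin et al.(2026)]{abronin} V. Abronin, A. Gasnikov, and D. Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
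\bibitem[Arjevani et al.(2020)]{arjevani2} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Bai et al.(2026)]{bai} H. Bai, J. Sun, S. Yang, B. Xue, and L. Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.
\bibitem[Balasubramanian et al.(2022)]{bala} K. Balasubramanian, S. Ghadimi, and A. Nguyen. Stochastic multilevel composition optimization algorithms with level-independent convergence rates. \emph{SIAM J. Optim.}, 2022.
\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
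\bibitem[Chayti and Fakhouri(2026)]{chayti} E. M. Chayti and M. Fakhouri. Stochastic compositional optimization via hybrid momentum Frank--Wolfe. arXiv:2605.15350, 2026.
\bibitem[Chen et al.(2025)]{chen} X. Chen, B. Wang, M. Yang, Q. Lin, and T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. \emph{NeurIPS}, 2025.
\bibitem[Davis and Drusvyatskiy(2019)]{davis} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM J. Optim.}, 2019.
\bibitem[Deng et al.(2020)]{deng} Y. Deng, M. M. Kamani, and M. Mahdavi. Distributionally robust federated averaging. \emph{NeurIPS}, 2020.
\bibitem[Drusvyatskiy and Paquette(2019)]{dp} D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. \emph{Math. Program.}, 2019.
\bibitem[Hsu and Sabato(2016)]{hsu} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
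\bibitem[Huang et al.(2022)]{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. \emph{NeurIPS}, 2022.
\bibitem[Karimireddy et al.(2019)]{karimireddy} S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. \emph{ICML}, 2019.
\bibitem[Lin et al.(2020)]{lin} T. Lin, C. Jin, and M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. \emph{ICML}, 2020.
\bibitem[McMahan et al.(2017)]{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. \emph{AISTATS}, 2017.
\bibitem[Mohri et al.(2019)]{mohri} M. Mohri, G. Sivek, and A. T. Suresh. Agnostic federated learning. \emph{ICML}, 2019.
\bibitem[Nemirovski and Yudin(1983)]{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
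\bibitem[Rafique et al.(2022)]{rafique} H. Rafique, M. Liu, Q. Lin, and T. Yang. Weakly-convex--concave min--max optimization: Provable algorithms and applications in machine learning. \emph{Optim. Methods Softw.}, 2022.
\bibitem[Richt\'arik et al.(2021)]{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin. EF21: A new, simpler, theoretically better, and practically faster error feedback. \emph{NeurIPS}, 2021.
\bibitem[Ruszczy\'nski(2021)]{rusz} A. Ruszczy\'nski. A stochastic subgradient method for nonsmooth nonconvex multilevel composition optimization. \emph{SIAM J. Control Optim.}, 2021.
\bibitem[Sagawa et al.(2020)]{sagawa} S. Sagawa, P. W. Koh, T. Hashimoto, and P. Liang. Distributionally robust neural networks for group shifts. \emph{ICLR}, 2020.
\bibitem[Song and Xu(2026)]{song} J. Song and Z. Xu. Lower bounds for stochastic first-order algorithms with variance reduction in nonconvex--concave minimax optimization. arXiv:2610.01662, 2026.
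\bibitem[Tran-Dinh et al.(2020)]{trandinh} Q. Tran-Dinh, N. H. Pham, and L. M. Nguyen. Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. \emph{ICML}, 2020.
\bibitem[Wu et al.(2026)]{wu} Q. Wu, Z. Gu, and J. Yang. Lower bounds for nonconvex-concave minimax optimization. arXiv:2609.14233, 2026.
\bibitem[Zhang and Xiao(2022)]{zhangxiao} J. Zhang and L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. \emph{Math. Program.}, 2022.
\bibitem[Zhang et al.(2022)]{sapd} X. Zhang, N. S. Aybat, and M. G\"urb\"uzbalaban. SAPD+: An accelerated stochastic method for nonconvex-concave minimax problems. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix
\section{Upper-Bound Analysis}
\subsection{Common Lemmas for the Upper Bounds}
Algorithm~\ref{alg} has the same iterates as \textsc{AFL-PIC} with the identity compressor, so one analysis covers both. Let $F=\Phi_{1/(6L)}$ and define
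\[
a_k=\max_i|u_{k,i}-R_i(\w_k)|,\qquad b_k=\max_i\|\g_{k,i}-\nabla R_i(\w_k)\|,\qquad S=\sum_{k=1}^N\E\|\s_k\|^2 .
\]
All lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Inexact descent]\label{lem:descent}
For every $k\in[N]$ and every realization,
\[
F(\w_{k+1})+\frac{\|\nabla\Phi_{1/(2L)}(\w_{k+1})\|^2}{100L}+L\|\dd_k\|^2\le F(\w_k)+2a_k+\frac{b_k^2}L+5L\|\s_k-\dd_k\|^2 .
\]
\end{lemma}

\begin{lemma}[Median of martingales]\label{lem:median}
Let $(\F_l)_{l=0}^p$ be a filtration. For $l\in[p]$, let $v_l\ge0$ be $\F_{l-1}$-measurable, and let $\xi_l^{i,c}$, for $i\in[m]$ and $c\in[H]$, be $\F_l$-measurable random vectors. Suppose that for each $i$ and $l$, conditionally on $\F_{l-1}$, the vectors $\xi_l^{i,1},\dots,\xi_l^{i,H}$ are independent and centered, with second moments at most $v_l$. Put
\[
V=\sum_{l=1}^pv_l,\qquad X=\max_{i\in[m]}\ \med_{c\in[H]}\Big\|\sum_{l=1}^p\xi_l^{i,c}\Big\| .
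\]
Then $\E X\le\theta+22\,\E V/\theta$ for every $\theta>0$. If $V$ is deterministic, then also $\E X^2\le22V$.
\end{lemma}

\begin{lemma}[Gradient errors]\label{lem:grad}
With the parameters of Theorem~\ref{thm:com}, $S$ is finite and $\sum_{k=1}^N\E b_k^2\le3NL\theta+L^2S/8$.
\end{lemma}

\begin{lemma}[Loss errors]\label{lem:value}
With the parameters \eqref{eq:par}, $\sum_{k=1}^N\E a_k\le2N\theta+LS/8$.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:com}}
Each compression pass multiplies the expected squared residual by at most $1-\delta$. Hence, for fixed $\x_1,\dots,\x_m$ and any number of passes $l$,
\begin{equation}\label{eq:contract}
\E\max_i\|\C^{[l]}(\x_i)-\x_i\|^2\le\mu e^{-\delta l}\max_i\|\x_i\|^2 .
\end{equation}
For deterministic $\C$ this holds term by term, and otherwise we bound the maximum by the sum. Our choice of $r$ gives $\mu e^{-\delta r}\le1/100$.

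In particular $\E\|\s_k-\dd_k\|^2\le\E\|\dd_k\|^2/100$, and Minkowski's inequality gives $\E\|\s_k\|^2\le1.21\,\E\|\dd_k\|^2$. Therefore
\[
\E\big[L\|\dd_k\|^2-5L\|\s_k-\dd_k\|^2\big]\ge\tfrac L2\,\E\|\s_k\|^2 .
\]
For every $\y$ we have $\Phi(\y)-\Phi_*+3L\|\y-\w_1\|^2\le3(\Phi(\y)-\Phi_*+L\|\y-\w_1\|^2)$, so $F(\w_1)-\Phi_*\le3\Delta$. Also $F\ge\Phi_*$. Summing Lemma~\ref{lem:descent} over $k$ and applying Lemmas~\ref{lem:grad} and~\ref{lem:value}, we get
\[
\frac1{100L}\sum_{k=1}^N\E\|\nabla\Phi_{1/(2L)}(\w_{k+1})\|^2+\frac{LS}2\le3\Delta+7N\theta+\frac{3LS}8 .
\]
Since $S$ is finite and $\Delta\le N\theta$, this yields $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|^2\le1000L\theta=\varepsilon^2$.

Each worker makes at most $\lceil N/B\rceil n_0+2NHn$ oracle calls. We have $H=O(\ln m)$ and $\sigma_q/(\theta\sqrt\nu)\le B\le1+\sigma_q/(\theta\sqrt\nu)$. The number of calls is therefore
\[
O\Big(\Big[\Big(\frac NB+1\Big)\Big(1+\frac{\sigma_q^2}{\theta^2}\Big)+NB\nu\Big]\ln m\Big)
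=O\Big(\Big[\frac{N\sigma_q\sqrt\nu}\theta+N\nu+\frac{\sigma_q^2}{\theta^2}\Big]\ln m\Big).
\]
Substituting $N=O(L\Delta/\varepsilon^2)$ and $\sqrt\nu=O((\sigma_w+\varepsilon)/\varepsilon)$ gives \eqref{eq:T}. Finally, \textsc{AFL-PI} synchronizes $N$ times and \textsc{AFL-PIC} at most $r_1+2Nr$ times. \qed

\section{Lower-Bound Analysis}
\subsection{The Hard Instances}
We first work at unit scale. The parameters are an integer $J\ge1$ and real numbers $A\ge3$, $\rho\ge1$ and $\sigma\ge0$. Assume $m\ge640\cdot10^6\ln A$, and set
\[
K=64\lceil3+\ln A\rceil\le320\ln A,\qquad M=\lfloor(m-1)/K\rfloor .
\]
Then $KM<m\le2KM$, so $M\ge m/(640\ln A)\ge10^6$. With $k=K/64$ we have $M^{k-2}\ge10^6e^{3(k-3)}\ge10^6A^2(k-2)\ge512KA^2$. Hence
\begin{equation}\label{eq:big}
M^{K/64}\ge256\,mMA^2 .
\end{equation}

\paragraph{Keys.}
Split $[KM]$ into $K$ groups of size $M$. A key $\kappa\in\{0,1\}^{KM}$ has exactly one nonzero entry in each group. Draw $\kappa_1,\dots,\kappa_J$ independently and uniformly, and let $\vv_j=\kappa_j/\sqrt K$, a unit vector. For $i>KM$ we set $\kappa_{j,i}=0$.

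\paragraph{Blocks.}
Define a ramp $\varphi$ and a clipping function $\tau$ by $\varphi(0)=\tau(0)=0$ and
\[
\varphi'(t)=\big(\min\{t,\,1,\,\rho+1-t\}\big)_+,\qquad
\tau'(t)=\Big(\min\Big\{1,\,2-\frac{|t|}{100\sqrt K}\Big\}\Big)_+ .
\]
Then $0\le\varphi\le\rho$ and $|\tau|\le150\sqrt K$. The function $\tau$ is nondecreasing, is concave on $[0,\infty)$, and equals the identity on $[-100,100]$. For $\x\in\R^{KM}$ let
\[
\omega(\x)=\sqrt{1+\|\x\|^2},\qquad t_j(\x)=\ip{\vv_j}\x-\tfrac12\omega(\x),\qquad f_j(\x)=\omega(\x)-3\varphi(t_j(\x)),
\]
\[
p_{j,i}(\x)=20\kappa_{j,i}-2\sqrt K\,\tau(x_i)\quad(i\le KM),\qquad p_{j,i}(\x)=0\quad(KM<i\le m).
\]
Note that $\|\nabla t_j\|\le3/2$ and $|p_{j,i}|\le320K$.

\paragraph{The chain.}
Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/8]$ and $0$ on $[1/4,\infty)$. For $\y=(\y_1,\dots,\y_J)\in(\R^{KM})^J$ let
\[
U_j(\y)=\frac1{\rho^2}\Big(\sum_{k<j}\big(\rho-t_k(\y_k)\big)_+^2+\|\y_j\|^2\Big),\qquad\psi_j=\chi\circ U_j,\qquad\Omega_j=\{U_j\le1/4\}.
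\]
We say that $\y$ \emph{hits cone $j$} if $t_j(\y_j)>0$. Since $t_k(\x)<\|\x\|/2$, every $\y\in\Omega_j$ satisfies
\begin{equation}\label{eq:support}
\|\y_j\|\le\rho/2,\qquad\text{and}\qquad t_k(\y_k)\ge\rho/2,\quad\|\y_k\|>\rho\quad\text{for all }k<j .
\end{equation}
Thus the closed sets $\Omega_j$ are pairwise disjoint, $\psi_j$ is supported in $\Omega_j$, and each point of $\Omega_j$ hits cones $1,\dots,j-1$.

A sample of worker $i$ is a pair $(i,\zeta)$ with $\zeta\sim\mathcal N(0,I_J)$, and all samples are independent. The objectives and losses are
\begin{equation}\label{eq:hard}
\tilde R_i(\y)=\sum_{j=1}^Jf_j(\y_j)+\sum_{j=1}^J\psi_j(\y)p_{j,i}(\y_j),\qquad
\tilde\ell(\y;i,\zeta)=\tilde R_i(\y)+\sigma\sum_{j=1}^J\zeta_j\psi_j(\y).
\end{equation}
Let $P_j=\max_{i\in[m]}p_{j,i}$, which takes values in $[0,320K]$. At most one $\psi_j$ is nonzero at any point, so
\begin{equation}\label{eq:hardmax}
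\tilde\Phi(\y):=\max_i\tilde R_i(\y)=\sum_jf_j(\y_j)+\sum_j\psi_j(\y)P_j(\y_j).
\end{equation}

\subsection{Common Lemmas for the Lower Bounds}
\begin{lemma}[Regularity]\label{lem:reg}
There is an absolute constant $C_1\ge1$ such that the following hold whenever $\rho\ge K$.
\begin{enumerate}
\item[(i)] $\|\nabla\psi_j\|\le C_1/\rho$. Each $\tilde R_i$ is $C_1$-smooth and has $\|\nabla\tilde R_i\|\le6\sqrt J+3\sqrt K+320C_1K/\rho$.
\item[(ii)] $\tilde\Phi(\mathbf0)-\inf\tilde\Phi\le4\rho J$.
\item[(iii)] The loss noise is centered Gaussian with variance at most $\sigma^2$. The gradient noise is centered, has variance at most $(C_1\sigma/\rho)^2$, and is mean-squared Lipschitz with constant $C_1\sigma/\rho^2$.
\end{enumerate}
\end{lemma}
From now on let $C_0=1280C_1$ and assume $\rho\ge C_0K$. Then $320C_1K/\rho\le1/4$, so $\|\nabla\tilde R_i\|\le6\sqrt J+4\sqrt K$.

\begin{lemma}[No early stationary point]\label{lem:slope}
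If $t_j(\y_j)\le\rho$ for some $j$, there is a direction $\dd\ne\mathbf0$ with directional derivative $\tilde\Phi'(\y;\dd)\le-\|\dd\|/31$.
\end{lemma}

\begin{lemma}[Guessing a cone]\label{lem:cone}
For every fixed $\x$, $\Pr(t_j(\x)>0)\le M^{-K/32}$.
\end{lemma}

In the next two lemmas, probabilities are over the keys, the samples and the algorithm's random seed.

\begin{lemma}[Update rounds]\label{lem:info}
Let $\sigma>0$ and $n_*=\sigma^2\ln M/102400$. If an algorithm uses $T\le\min\{Jn_*/2,\,MA\}$ update rounds, its output hits all $J$ cones with probability at most $1/2$.
\end{lemma}

\begin{lemma}[Synchronization rounds]\label{lem:phase}
Let $\sigma=0$ and $J\le A$. If an algorithm uses at most $A$ update rounds and fewer than $J$ synchronization rounds, its output hits all $J$ cones with probability at most $1/2$.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sync}}
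Take $C=640\cdot10^6$. Set $\lambda=128C_1\varepsilon/L$ and $\alpha=128\varepsilon\lambda$, and consider the losses $\ell(\w;\cdot)=\alpha\tilde\ell(\w/\lambda;\cdot)$ with $\w_1=\mathbf0$. By Lemma~\ref{lem:reg}, the objectives are smooth with constant $\alpha C_1/\lambda^2=L$. The other assumptions and the gap bound hold provided that
\begin{equation}\label{eq:need}
\rho\ge C_0K,\qquad4\alpha\rho J\le\Delta,\qquad128\varepsilon(6\sqrt J+4\sqrt K)\le G,\qquad\alpha\sigma\le\sigma_q,\qquad\frac{128\varepsilon C_1\sigma}\rho\le\sigma_w .
\end{equation}

Suppose that $\|\nabla\Phi_{1/(2L)}(\w)\|\le4\varepsilon$. By \eqref{eq:moreau}, the proximal point $\hat\w$ satisfies $\|\hat\w-\w\|\le2\varepsilon/L\le\lambda$, and $\Phi'(\hat\w;\dd)\ge-4\varepsilon\|\dd\|$ for all $\dd$. Equivalently, $\tilde\Phi'(\hat\w/\lambda;\dd)\ge-\|\dd\|/32$. Lemma~\ref{lem:slope} then shows that every $t_j$ exceeds $\rho$ at $\hat\w/\lambda$. Since $t_j$ is $3/2$-Lipschitz, $\w/\lambda$ hits all cones.

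Consequently, if $\bar\w/\lambda$ hits all cones with probability at most $1/2$, then $\E\|\nabla\Phi_{1/(2L)}(\bar\w)\|\ge2\varepsilon$ on average over the keys, and hence for some fixed keys. It remains to choose parameters that satisfy \eqref{eq:need} and the hypotheses of Lemma~\ref{lem:info} or Lemma~\ref{lem:phase}.

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Choose
\[
A=\Lambda,\qquad\sigma=\frac{\sigma_q}\alpha,\qquad\rho=\frac{L\sigma_q}{128\varepsilon\sigma_w},\qquad
J=\Big\lfloor\frac\Delta{4\alpha\rho}\Big\rfloor=\Big\lfloor\frac{\Delta\sigma_w}{512C_1\varepsilon\sigma_q}\Big\rfloor .
\]
The second, fourth and fifth conditions in \eqref{eq:need} hold by construction. As $\varepsilon\to0$, both $\rho$ and $J$ are of order $1/\varepsilon$, while $K=O(\log(1/\varepsilon))$. So there is $\varepsilon_0$, independent of $m$, below which the other two conditions hold, $A\ge3$ and $J\ge1$. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
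\[
\frac{Jn_*}2\ge\frac{\Delta\sigma_w}{1024C_1\varepsilon\sigma_q}\cdot\frac{L^2\sigma_q^2}{128^4C_1^2\varepsilon^4}\cdot\frac{\ln M}{204800}=c'\Lambda\ln M
\]
with an absolute constant $c'\in(0,1)$. Moreover, $M\ge m/(640\ln\Lambda)\ge\sqrt{m/\ln\Lambda}$. With $c=c'/2$, the hypothesis gives $T\le c'\Lambda\ln M\le\min\{Jn_*/2,MA\}$, so Lemma~\ref{lem:info} applies. \qed

\medskip
For the remark after Theorem~\ref{thm:lower}, Lemma~\ref{lem:reg}(iii) shows that the rescaled gradient noise is mean-squared Lipschitz with constant $C_1\alpha\sigma/(\lambda\rho)^2=\sigma_w^2/(C_1\sigma_q)$.

\paragraph{Proof of Theorem~\ref{thm:sync}.}
Choose $A=T$, $\sigma=0$, $\rho=C_0K$ and $J=\lfloor cL\Delta/(\varepsilon^2\ln T)\rfloor$. There is nothing to prove if $J=0$. Otherwise $\varepsilon^2JK\le320cL\Delta$. For a small enough absolute constant $c$, we then have $J\le T$ and
\[
4\alpha\rho J=\frac{4\cdot128^2C_0C_1\varepsilon^2JK}L\le\Delta,\qquad
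128\varepsilon(6\sqrt J+4\sqrt K)\le1280\varepsilon\sqrt{JK}\le\sqrt{L\Delta}\le G .
\]
Thus \eqref{eq:need} holds and Lemma~\ref{lem:phase} applies. \qed

\section{Proof of Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:descent}}
We drop the index $k$. Let $Q(\x)=\max_i(u_i+\ip{\g_i}\x)$ and $\eta=a+b^2/(2L)$. Smoothness and Young's inequality give
\[
|Q(\x)-\Phi(\w+\x)|\le a+b\|\x\|+\tfrac L2\|\x\|^2\le\eta+L\|\x\|^2 .
\]
Since $\dd$ minimizes $Q+2L\|\cdot\|^2$,
\begin{equation}\label{eq:d1}
\Phi(\w+\dd)+L\|\dd\|^2\le Q(\dd)+2L\|\dd\|^2+\eta\le\min_\x\{\Phi(\w+\x)+3L\|\x\|^2\}+2\eta=F(\w)+2\eta .
\end{equation}
Let $\w^+=\w+\s$, and let $\y$ minimize the $5L$-strongly convex function $\Phi+3L\|\cdot-\w^+\|^2$. Then
\[
F(\w^+)+\tfrac{5L}2\|\w+\dd-\y\|^2\le\Phi(\w+\dd)+3L\|\s-\dd\|^2 .
\]
Together with $\|\w^+-\y\|^2\le2\|\w+\dd-\y\|^2+2\|\s-\dd\|^2$, this gives
\begin{equation}\label{eq:d2}
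F(\w^+)+L\|\w^+-\y\|^2\le\Phi(\w+\dd)+5L\|\s-\dd\|^2 .
\end{equation}
Now let $\y'$ minimize the $L$-strongly convex function $\Phi+L\|\cdot-\w^+\|^2$. By \eqref{eq:moreau}, $6L(\w^+-\y)\in\partial\Phi(\y)$, so this function has the subgradient $4L(\w^+-\y)$ at $\y$. Strong convexity gives $\|\y-\y'\|\le4\|\w^+-\y\|$, and hence
\[
\|\nabla\Phi_{1/(2L)}(\w^+)\|=2L\|\w^+-\y'\|\le10L\|\w^+-\y\| .
\]
Inserting this into \eqref{eq:d2} and adding \eqref{eq:d1} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:median}}
Fix a number $\bar V\ge0$, a worker $i$ and a set $I\subseteq[H]$ of size $h$. Let $V_l=\sum_{l'\le l}v_{l'}$ and $W_l^c=\sum_{l'\le l}\xi_{l'}^{i,c}$, and define
\[
Z_l=\mathbf1\{V_l\le\bar V\}\prod_{c\in I}\big(\|W_l^c\|^2+\bar V-V_l\big)\ge0 .
\]
The variable $V_l$ is $\F_{l-1}$-measurable, and the increments are conditionally independent and centered. Therefore
\[
\E[Z_l\mid\F_{l-1}]\le\mathbf1\{V_l\le\bar V\}\prod_{c\in I}\big(\|W_{l-1}^c\|^2+v_l+\bar V-V_l\big)\le Z_{l-1}.
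\]
Thus $\E Z_p\le Z_0=\bar V^h$. By Markov's inequality, for $t>0$,
\[
\Pr\big(V\le\bar V\text{ and }\|W_p^c\|>t\text{ for all }c\in I\big)\le(\bar V/t^2)^h .
\]
If $X>t$, then for some $i$ at least $h$ of the $H$ norms exceed $t$. There are at most $m2^H\le(4e)^h\le11^h$ pairs $(i,I)$, and $h\ge2$. Hence
\begin{equation}\label{eq:tail}
\Pr(X>t,\ V\le\bar V)\le\min\{1,(11\bar V/t^2)^2\}.
\end{equation}
We use the identity $\int_0^\infty\min\{1,(a/x)^2\}\,dx=2a$. If $V$ is deterministic, taking $\bar V=V$ gives $\E X^2=\int_0^\infty\Pr(X^2>x)\,dx\le22V$. In general, applying \eqref{eq:tail} with $\bar V=\theta t/22$ for each $t$ gives
\[
\E\Big(X-\frac{22V}\theta\Big)_+=\int_0^\infty\Pr\Big(\frac{22V}\theta\le t<X\Big)dt\le\int_0^\infty\min\Big\{1,\Big(\frac\theta{2t}\Big)^2\Big\}dt=\theta .
\]
This proves the first claim. \qed

\subsection{Proof of Lemma~\ref{lem:grad}}
Suppose that $h$ of the points $\x_1,\dots,\x_H$ lie within distance $t$ of a vector $\x$. The ball selected by $\Med$ then has radius at most $2t$. It contains one of those $h$ points, because two subsets of $[H]$ of size $h$ intersect. So $\|\Med(\x_1,\dots,\x_H)-\x\|\le3t$.

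Let $\hat b_k=\max_i\|\hat\g_{k,i}-\nabla R_i(\w_k)\|$. Lemma~\ref{lem:median} with $p=1$ and $V=\sigma_w^2/n$ now gives
\[
\E\hat b_k^2\le198\sigma_w^2/n\le L\theta .
\]
By \eqref{eq:com}, $b_k$ is at most $\hat b_k$ plus the largest compression error at iteration $k$. For $k=1$, the vectors being compressed have norm at most $G+\hat b_1$. So \eqref{eq:contract} and the choice of $r_1$ give
\[
\E b_1^2\le2L\theta+\frac2{100}\cdot\frac{L\theta}{G^2+L\theta}\cdot2(G^2+L\theta)\le2.06L\theta .
\]
For $k\ge2$, we have $\|\hat\g_{k,i}-\g_{k-1,i}\|\le\hat b_k+L\|\s_{k-1}\|+b_{k-1}$. Hence
\[
\E b_k^2\le2L\theta+0.06\big(L\theta+L^2\E\|\s_{k-1}\|^2+\E b_{k-1}^2\big).
\]
The vector $-4L\dd_k$ is a convex combination of the $\g_{k,i}$, so $\|\dd_k\|\le(G+b_k)/(4L)$. By induction on $k$, the second moments of $b_k$, $\dd_k$ and $\s_k$ are all finite. Summing over $k$ gives $0.94\sum_k\E b_k^2\le2.06NL\theta+0.06L^2S$, which implies the claim. \qed

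\subsection{Proof of Lemma~\ref{lem:value}}
Let $k_0$ be the first index of the block containing $k$. The reset error $e_i=u_{k_0,i}-R_i(\w_{k_0})$ is sub-Gaussian with variance proxy $\sigma_q^2/n_0$. The sub-Gaussian maximal inequality gives
\[
\E\max_i|e_i|\le\sigma_q\sqrt{2\ln(2m)/n_0}\le\theta .
\]
Let $\F_l$ contain all randomness through iteration $l$, so that $\s_l$ is $\F_l$-measurable. For $k_0\le l<k$, consider the $H$ increments \eqref{eq:track} of worker $i$ along $\s_l$. Conditionally on $\F_l$, they are independent and have variance at most $\sigma_w^2\|\s_l\|^2/n$. Their common mean is the left Riemann sum with $n$ nodes for
\[
\int_0^1\ip{\nabla R_i(\w_l+t\s_l)}{\s_l}\,dt=R_i(\w_{l+1})-R_i(\w_l).
\]
The integrand is $L\|\s_l\|^2$-Lipschitz, so the quadrature error is at most $L\|\s_l\|^2/(2n)$.

The reset and quadrature errors are the same for all $H$ trackers of a worker. Also, the absolute value of a median is at most the median of the absolute values. Therefore
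\[
a_k\le\max_i|e_i|+\frac L{2n}\sum_{l=k_0}^{k-1}\|\s_l\|^2+X,
\]
where $X$ is the variable of Lemma~\ref{lem:median} for the centered increments, with $V=\frac{\sigma_w^2}n\sum_{l=k_0}^{k-1}\|\s_l\|^2$. That lemma gives
\[
\E a_k\le2\theta+\frac1n\Big(\frac L2+\frac{22\sigma_w^2}\theta\Big)\sum_{l=k_0}^{k-1}\E\|\s_l\|^2\le2\theta+\frac L{8B}\sum_{l=k_0}^{k-1}\E\|\s_l\|^2 .
\]
The last step uses $L/2+22\sigma_w^2/\theta\le22L\nu$ and $n\ge200B\nu$. When we sum over $k$, each $l$ appears at most $B$ times. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}
The functions $f_j$, $p_{j,i}$ and $\psi_j$ have locally Lipschitz gradients, so it suffices to bound their Hessians almost everywhere. From $\|\nabla\omega\|\le1$ and $\|\nabla^2\omega\|\le1/\omega$ we obtain
\[
\|\nabla f_j\|\le1+3\cdot\tfrac32\le6,\qquad\|\nabla^2f_j\|\le1+3\big(\tfrac94+\tfrac12\big)\le10 .
\]
Also $\|\nabla p_{j,i}\|\le2\sqrt K$ and $\|\nabla^2p_{j,i}\|\le1$.

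On $\Omega_j$ we have $\|\nabla U_j\|\le3\sqrt{U_j}/\rho\le3/(2\rho)$. The Hessian of $U_j$ is block diagonal, and its $j$th block is $2I/\rho^2$. For $k<j$, \eqref{eq:support} gives $(\rho-t_k)_+\le\rho/2$ and $\|\nabla^2t_k\|\le1/(2\rho)$. So the $k$th block has norm at most $(2\cdot\frac94+\frac12)/\rho^2=5/\rho^2$. It follows that $\|\nabla\psi_j\|=O(1/\rho)$ and $\|\nabla^2\psi_j\|=O(1/\rho^2)$, with absolute constants.

The product $\psi_jp_{j,i}$ therefore has Hessian norm $O(K/\rho^2+\sqrt K/\rho+1)=O(1)$. Its gradient has norm at most $2\sqrt K+320K\|\nabla\psi_j\|$. These products have disjoint supports, and $\sum_jf_j(\y_j)$ is separable. This proves (i).

For (ii), note that $t_j(\mathbf0)<0$, $\psi_1(\mathbf0)=1$ and $P_1(\mathbf0)=20$, so $\tilde\Phi(\mathbf0)=J+20$. Since $f_j\ge1-3\rho$ and $P_j\ge0$, the gap is at most $3\rho J+20\le4\rho J$.

For (iii), the two variances are $\sigma^2\sum_j\psi_j^2$ and $\sigma^2\sum_j\|\nabla\psi_j\|^2$, and each sum has at most one nonzero term. Near any point, at most one component of the map $\y\mapsto(\nabla\psi_j(\y))_{j\le J}$ is nonzero, so this map is $O(1/\rho^2)$-Lipschitz. The expected squared difference of the gradient noise at $\y$ and $\y'$ equals $\sigma^2\sum_j\|\nabla\psi_j(\y)-\nabla\psi_j(\y')\|^2$, which gives the last claim. \qed

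\subsection{Proof of Lemma~\ref{lem:slope}}
Take the smallest $j$ with $t_j(\y_j)\le\rho$. Write $\x=\y_j$, $\vv=\vv_j$, $t=t_j(\x)$, $\omega=\omega(\x)$ and $\gamma=\ip\vv\x/\omega\in(-1,1)$. We use directions $\dd$ supported on block $j$. By \eqref{eq:hardmax} and the bound $320K\cdot C_1/\rho\le1/4$,
\begin{equation}\label{eq:dir}
\tilde\Phi'(\y;\dd)\le\ip{\nabla f_j(\x)}\dd+\psi_j(\y)P_j'(\x;\dd)+\tfrac14\|\dd\| .
\end{equation}
Here $P_j'(\x;\dd)$ is the largest of the numbers $\ip{\nabla p_{j,i}(\x)}\dd$ over the active indices, namely those with $p_{j,i}(\x)=P_j(\x)$. Direct differentiation gives
\begin{align}
\ip{\nabla f_j(\x)}\vv&=\gamma-3\varphi'(t)(1-\gamma/2)\le1,\label{eq:fv}\\
\ip{\nabla f_j(\x)}\x&=\omega-\frac1\omega-3\varphi'(t)\Big(t+\frac1{2\omega}\Big)\ge\omega-6\qquad\text{if }t\le1.\label{eq:fx}
\end{align}

\paragraph{Case 1: $1\le t\le\rho$.}
Take $\dd=\vv$. Since $\varphi'(t)=1$, the expression in \eqref{eq:fv} equals $5\gamma/2-3\le-1/2$. Every $p_{j,i}$ is nonincreasing along the nonnegative vector $\vv$. So \eqref{eq:dir} gives $\tilde\Phi'(\y;\dd)\le-1/4$.

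\paragraph{Case 2: $t<1$ and $\omega\ge52$.}
Take $\dd=-\x$. An active index $i\le KM$ has $p_{j,i}(\x)\ge0$, hence $2\sqrt K\tau(x_i)\le20$. Its derivative along $\dd$ is $2\sqrt K\tau'(x_i)x_i$. This is nonpositive if $x_i\le0$. If $x_i>0$, concavity gives $\tau'(x_i)x_i\le\tau(x_i)$, so the derivative is at most $20$. Indices $i>KM$ have derivative zero. Thus $P_j'(\x;\dd)\le20$, and \eqref{eq:dir} and \eqref{eq:fx} give
\[
\tilde\Phi'(\y;\dd)\le-\omega+26+\tfrac14\|\x\|\le-\tfrac14\|\x\| .
\]

\paragraph{Case 3: $t<1$ and $\omega<52$.}
By the minimality of $j$, we have $U_j(\y)=\|\x\|^2/\rho^2<1/8$. Near $\y$, therefore, $\psi_j=1$ and all other $\psi_k$ vanish, so \eqref{eq:dir} holds without its last term. Take $\dd=10\vv-\x$.

On the ball of radius $100$, all $p_{j,i}$ are affine and vanish at $10\vv$. Hence $P_j$ is convex on this ball and $P_j(10\vv)=0$. Bounding the maximum below by the average over the key workers, we get
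\[
P_j'(\x;\dd)\le-P_j(\x)\le-\frac1K\sum_{i:\,\kappa_{j,i}=1}p_{j,i}(\x)=-20+2\ip\vv\x=-20+2t+\omega\le\omega-18 .
\]
By \eqref{eq:fv} and \eqref{eq:fx}, $\ip{\nabla f_j(\x)}\dd\le16-\omega$. Therefore $\tilde\Phi'(\y;\dd)\le-2$. In particular $\dd\ne\mathbf0$, and $\|\dd\|\le62$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cone}}
The claim is trivial for $\x=\mathbf0$. Otherwise let $\bar\x=\x/\|\x\|$. If $t_j(\x)>0$, then $\ip{\vv_j}{\bar\x}>1/2$.

Call coordinate $i$ heavy if $\bar x_i>1/(4\sqrt K)$. There are at most $16K$ heavy coordinates. Let $Z$ be the number of them selected by $\kappa_j$. The other coordinates contribute at most $1/4$ to $\ip{\vv_j}{\bar\x}$, and by Cauchy--Schwarz the heavy ones contribute at most $\sqrt{Z/K}$. So $t_j(\x)>0$ forces $Z>K/16$.

The variable $Z$ is a sum of independent Bernoulli variables, one per group, and $\E Z\le16K/M$. The Chernoff bound $\Pr(Z\ge u)\le(e\,\E Z/u)^u$, valid for $u\ge\E Z$, gives
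\[
\Pr(t_j(\x)>0)\le(256e/M)^{K/16}\le M^{-K/32},
\]
since $256e\le10^3\le\sqrt M$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
We may let a single party see all oracle answers and choose all queries. Regard the output as a query in round $T+1$. Let $T_j$ be the first round in which a query hits cone $j$, with $T_j=\infty$ if there is none. Let $N_j$ be the number of rounds $t\le T$ with $t<T_j$ in which some query lies in $\Omega_j$. Define
\[
E_j=\{T_j\le T+1,\ N_j\le n_*\}.
\]

\paragraph{Reduction to one gate.}
If round $t$ is counted by $N_j$, then \eqref{eq:support} shows that $j$ is the smallest index with $T_j>t$. Each round is therefore counted at most once, and $\sum_jN_j\le T\le Jn_*/2$. So if the output hits all cones, at least $J/2$ of the events $E_j$ occur. By Markov's inequality, it suffices to show that $\Pr(E_j)\le1/4$ for each $j$.

\paragraph{Simulation from a table.}
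Fix $j$. Condition on the seed, on the other keys, and on the coordinates $\zeta_k$ with $k\ne j$ of all samples. Consider a query $\y$ by worker $i$ that does not hit cone $j$. At $\y_j$, the functions $f_j$ and $\omega$ have the same value and gradient. The functions $\psi_k$ with $k>j$ vanish near $\y$, and $\psi_1,\dots,\psi_j$ do not depend on $\kappa_j$. By \eqref{eq:hard}, the answer thus depends on $(\kappa_j,\zeta_j)$ only through the number $20\kappa_{j,i}+\sigma\zeta_j$, and only if $\y\in\Omega_j$.

Give a simulator the table
\[
Y_{i,l}=20\kappa_{j,i}+\sigma\zeta'_{i,l},\qquad i\in[m],\quad1\le l\le\lfloor n_*\rfloor,
\]
where the $\zeta'_{i,l}$ are independent standard Gaussians. The simulator runs the algorithm and answers every query with $\omega$ in place of $f_j$ and $0$ in place of $\psi_k$ for $k>j$. When a sample of worker $i$ is first evaluated in $\Omega_j$, the simulator assigns the next unused entry of row $i$ as that sample's value of $20\kappa_{j,i}+\sigma\zeta_j$. It keeps this value if the sample is reused. It stops after round $T+1$, or on reaching the $(\lfloor n_*\rfloor+1)$st round with a query in $\Omega_j$, whichever comes first. It does not answer the queries of this last round, so the table is never exhausted.

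Let $\mathcal L(Y)$ be the list of all queries, including those of the last round. It is a function of $Y$ alone and has at most $mT+1$ points. The coordinate $\zeta_j$ of a sample has no effect until that sample is evaluated in $\Omega_j$. We can therefore couple the real and simulated runs so that they make the same queries through round $T_j$, unless the simulator stops earlier. On $E_j$ it does not stop earlier. Thus $\Pr(E_j)\le\mathbb P(E)$, where $\mathbb P$ is the law of $(\kappa_j,Y)$ and $E$ is the event that some point of $\mathcal L(Y)$ hits cone $j$.

\paragraph{Information bound.}
Let $\mathbb Q$ be the law under which $\kappa_j$ is uniform and $Y$ is an independent table of i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. Under $\mathbb P$, exactly $K$ rows have mean $20$, so
\[
D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)\le\frac{200Kn_*}{\sigma^2}=\frac{K\ln M}{512}.
\]
By Lemma~\ref{lem:cone}, the bound $T\le MA$ and \eqref{eq:big}, we have $\mathbb Q(E)\le(mT+1)M^{-K/32}\le M^{-K/64}$. As in Fano's inequality, data processing applied to the indicator of $E$ gives
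\[
\mathbb P(E)\ln\frac1{\mathbb Q(E)}\le D_{\mathrm{KL}}(\mathbb P\|\mathbb Q)+\ln2 .
\]
Since $M^{K/64}\ge256$, we conclude that
\[
\mathbb P(E)\le\frac{(K/512)\ln M+\ln2}{(K/64)\ln M}\le\frac18+\frac18=\frac14,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:phase}}
Fix the seed. Phase $p$ consists of the update rounds between synchronizations $p-1$ and $p$. Only phases $p\le J-1$ can affect the output. Consider an auxiliary run in which the queries of phase $p$ are answered with $\omega$ in place of $f_j$ for $j\ge p$, and with $0$ in place of $\psi_j$ for $j>p$.

In this run, the answers to worker $i$ in phase $p$ depend on the keys only through $\kappa_1,\dots,\kappa_{p-1}$ and the single bit $\kappa_{p,i}$. By induction, the state of all machines at the start of phase $p$ is a function of $\kappa_1,\dots,\kappa_{p-1}$. Given these keys, each worker has at most two possible query sequences in phase $p$. So the queries of the phase lie in a set of at most $2mA$ points that is independent of $\kappa_p,\dots,\kappa_J$. Likewise, the output is independent of $\kappa_J$.

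Call the auxiliary run bad if a query of some phase $p\le J-1$ hits a cone $j\ge p$, or if the output hits cone $J$. By Lemma~\ref{lem:cone} and \eqref{eq:big}, this has probability at most
\[
(2mAJ^2+1)M^{-K/32}\le\frac{3mA^3}{(256mA^2)^2}\le\frac12 .
\]
If the run is not bad, all its answers in these phases agree with the true oracle. The real run then has the same output, which misses cone $J$. \qed

\end{document}
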